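# A Short Robustness Analysis of Synchrosqueezed Transforms in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A synchrosqueezed transform estimates local frequencies from a quotient of transform coefficients. Yang and Ying bounded the probability that this estimate is reliable at a fixed point of phase space, for high frequency components in stationary Gaussian noise. They treated 1D wave packets, 2D wave packets and 2D curvelets separately, using asymptotic expansions and a perturbation analysis of complex Gaussian densities.

We give one self-contained proof for all three transforms, for windows with mild spatial decay. It consists of an identity, two integrations by parts and an elementary Gaussian inequality. We recover all of their Gaussian noise bounds, with a larger success probability for the frequency estimate, under three conditions that their proof uses and their statements omit. The noise entering through the tail of the window must be at most comparable to the local noise level. For localization only, that level must be at most one, and for one of the two thresholds the tail must be small relative to the amplitudes. Examples show that none of these conditions can be dropped.

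**Keywords.** Synchrosqueezing, wave packets, curvelets, local wave vectors, stationary Gaussian noise.

**AMS subject classifications:** 42A99 and 65T99.

## 1 Introduction

### 1.1 Problem statement

Seismic records, physiological signals and crystal images often consist of a few oscillations whose amplitudes and frequencies drift. A standard model is

$$g(x)=f(x)+e(x),\qquad f(x)=\sum_{k=1}^K\alpha_k(x)e^{2\pi iN_k\phi_k(x)},$$

where $e$ is noise and the local wave vectors $N_k\nabla\phi_k$ are to be estimated. A synchrosqueezed transform computes coefficients $W_g(\xi,b)$ at frequency $\xi$ and position $b$, discards the small ones, and estimates a wave vector from each remaining one. Two questions arise.

1. *Localization.* How likely is a coefficient to survive when $\xi$ is far from every $N_k\nabla\phi_k(b)$?
2. *Accuracy.* How likely is a surviving coefficient near $N_k\nabla\phi_k(b)$ to give a poor estimate?

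The main result of Yang and Ying [14] answers both for stationary Gaussian noise. It is their Theorem 2.13, with a white noise version (Theorem 2.12) and two planar versions (Theorems 3.11 and 4.11). Our aim is a short proof of these four theorems.

### 1.2 Synchrosqueezed transforms

Synchrosqueezing was introduced in [5] and analyzed for wavelets in [4]. The synchrosqueezed wave packet transform (SSWPT) comes from [9, 12], and the synchrosqueezed curvelet transform (SSCT) from [13]. For 1D wavelets, Gaussian noise was treated in [7, 3] by working on an event where the noise coefficients are small. That strategy is followed in [14] and here. For the short-time Fourier transform, distributional results appear in [2, 6] and non-stationary noise is treated in [8].

The proof in [14] has three layers. Expansions of $W_f$ and $\nabla_bW_f$, quoted from [9, 12, 13], give a noiseless theorem. This is extended to bounded perturbations. Finally the joint density of $(W_e,\nabla_bW_e)$ is integrated, first for band-limited windows and then for general ones by perturbation. The last step needs eigenvalue asymptotics for a badly conditioned covariance matrix, derived anew for each transform. The journal version [11] sketches the same argument, refers to the thesis [10] for details, and leaves better probability bounds as future work. We know of no other proof.

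### 1.3 Significance of this work

Our proof uses none of these intermediate results. It rests on three observations.

1. The error of the wave vector estimate, multiplied by $W_g$, is a dilation matrix applied to a single coefficient of $g$ in a modified window. The signal part of that coefficient is controlled by $\|f\|_\infty$ alone, so accuracy needs no asymptotic expansion.
2. The noise part of that coefficient is one Gaussian vector, and a bound on its total variance suffices. Joint densities and circular symmetry play no role.
3. Localization needs only an upper bound on $|W_f|$. One integration by parts gives it in each of two frequency ranges, with no angular case analysis for curvelets.

Writing the frequency estimate through a differentiated window is a classical device [1], used for noisy data in [2, 6]. The two frequency ranges, and the non-stationary phase argument in the first of them, follow [9, 13]. Comparison with a local plane wave goes back at least to [4]. Our contribution is to show that these devices suffice for the whole theorem.

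The result is Theorem 2.5, which holds in every dimension and for every bounded noise spectrum. Corollary 3.1 deduces the four theorems of [14] under the conditions (C1)–(C3) of Section 3.1. Without these conditions the printed 1D statements are false (Proposition 3.2). In the 1D accuracy bound, the limiting factor $N_k^{-2-s}$ in the exponent improves to $N_k^{2-3s}$.

### 1.4 Organization

Section 2 sets up a transform containing all three cases and states the main theorem. Section 3 compares it with [14], and Section 4 concludes. Appendix A contains the entire proof of the main theorem. Appendix B contains the comparison and the counterexamples.

## 2 The $n$-dimensional synchrosqueezed transform (SST)

### 2.1 The definition of the SST

Fix $1/2<s\le t<1$ and $\eta<t$. We write $\langle f,\psi\rangle=\int f\overline\psi$ and $\widehat\psi(u)=\int\psi(y)e^{-2\pi iu\cdot y}dy$.

**Definition 2.1.** A window $w\in C^1(\mathbb R^n)\cap H^1(\mathbb R^n)$ has type $(\epsilon,m)$ if $|\widehat w(u)|\le\epsilon(1+|u|)^{-m}$ for $|u|>1$ and

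$$\|w\|_*=\|w\|_{2}+\int(1+|y|)^2\big(|w|+|\nabla w|\big)\,dy<\infty .$$

The last condition quantifies the rapid decay of $w$ assumed in [14, Section 2.2]. Schwartz windows and compactly supported $C^1$ windows satisfy it.

**Definition 2.2.** To each $\xi\in\mathbb R^n$ with $a=|\xi|\ge1$ attach a real invertible matrix $A=A_\xi$ such that

$$\|A\|\le a^t,\qquad \|A^{-1}\|\le a^{-s},\qquad |A^{-1}\xi|= a^{1-t}.\tag{1}$$

Put $D=|\det A|$, so that $D\ge a^s$. For a scalar or vector valued window $\psi$ let

$$\psi_{\xi b}(x)=D^{1/2}\psi\big(A^T(x-b)\big)e^{2\pi i\xi\cdot(x-b)} .$$

The transform of $g$ and, where $W_g\neq0$, its wave vector estimate are

$$W_g(\xi,b)=\langle g,w_{\xi b}\rangle,\qquad v_g(\xi,b)=\frac{\nabla_bW_g}{2\pi iW_g},$$

with $\nabla_bW_g=\langle g,\nabla_bw_{\xi b}\rangle$.

The SSWPT is the case $t=s$, $A=a^sI$. The SSCT is the case $n=2$, $A=R_\theta\,\mathrm{diag}(a^t,a^s)$, where $R_\theta$ is the rotation taking $(a,0)^T$ to $\xi$.

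### 2.2 Analysis of the SST

**Definition 2.3.** The class $\mathcal F(M,N,K)$ consists of the sums $f=\sum_{k=1}^Kf_k$ with

$$f_k=h_ke^{2\pi iN_k\phi_k},\qquad h_k=\alpha_ke^{-(\phi_k-c_k)^2/\sigma_k^2},\qquad N_k\ge N,\qquad N_k^{-\eta}\le\sigma_k\le\infty,$$

where $c_k\in\mathbb R$ and $\alpha_k,\phi_k$ are smooth real functions satisfying

$$M^{-1}\le\alpha_k\le M,\quad |\nabla\alpha_k|\le M,\quad M^{-1}\le|\nabla\phi_k|\le M,\quad \|\nabla^2\phi_k\|\le M .$$

Write

$$\omega_k=N_k\nabla\phi_k(b),\qquad u_k=A^{-1}(\omega_k-\xi),\qquad Z_k=\{(\xi,b):|u_k|\le1\}.$$

The components must be well separated, meaning that no point lies in two of the sets $Z_k$.

These are the banded components of the SSCT. Taking $\sigma_k=\infty$ and $\eta=0$ gives the components of the SSWPT. In 1D, [14] imposes separation only where $|u_k|<1$, which lets the sets $Z_k$ touch, and we follow [11] instead. This matters only for part (i) below.

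**Definition 2.4.** The noise $e$ is a real or complex centered stationary Gaussian generalized process with bounded spectrum $\widehat e\ge0$, so that $\mathbb E|\langle e,\psi\rangle|^2=\int|\widehat\psi|^2\,\widehat e$. Its effective level at $\xi$ is

$$\nu=\int(1+|u|)^2|\widehat w(u)|^2\,\widehat e(\xi+Au)\,du .$$

Constants in $O(\cdot)$, $\lesssim$ and $\simeq$ depend only on $n,M,K,s,t,\eta$ and an upper bound for $\|w\|_*$. Put

$$\gamma=\min\{1-t,\ 2s-1,\ t-\eta\}.$$

**Theorem 2.5.** *Let $w$ have type $(\epsilon,m)$, with $\epsilon\in(0,1)$ and $m\ge0$. For $\mu>0$ and $p\in(0,\frac12]$, let $\delta=\sqrt\epsilon+\mu^{1/2-p}$ and*

$$R_\delta=\{(\xi,b):|W_g|\ge D^{-1/2}\delta\},\qquad S_\delta=\{(\xi,b):|W_g|\ge\delta\}.$$

*There is $N_0\simeq\epsilon^{-1/\gamma}$ such that the following hold for $N>N_0$, $f\in\mathcal F(M,N,K)$, $g=f+e$, and each fixed $(\xi,b)$.*

*(i) The sets $Z_k$ are disjoint.*

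*(ii) If $KM\sqrt\epsilon\le2^{m-1}$ and $(\xi,b)\notin\bigcup_kZ_k$, then*

$$\mathbb P\big((\xi,b)\in R_\delta\big)\le\exp\Big(-\frac{\mu^{1-2p}}{2D\nu}\Big).$$

*(iii) Wherever $(\xi,b)$ lies,*

$$\mathbb P\big((\xi,b)\in S_\delta\big)\le\exp\Big(-\frac{\mu^{1-2p}}{2\nu}\Big).$$

*If $(\xi,b)\in Z_k$, then $a\simeq N_k$, and with probability at least*

$$\Big(1-\exp\Big(-\frac{a^{2-2t}\mu}{2nD\nu}\Big)\Big)^{n}\tag{2}$$

*both of the following implications hold.*

*(iv) If $(\xi,b)\in R_\delta$, then $|v_g-\omega_k|/|\omega_k|\lesssim\sqrt\epsilon+\mu^p$.*

*(v) If $(\xi,b)\in S_\delta$, then $|v_g-\omega_k|/|\omega_k|\lesssim D^{-1/2}(\sqrt\epsilon+\mu^p)$.*

When $\nu=0$ the exponentials are read as zero. Two lemmas enter the proof. The first concerns the signal and is used only for (ii) and (iii).

**Lemma 2.6.** *Let $N_k\ge1$ and $I_k=[N_k/(2M),\,2MN_k]$.*

*(a) If $a\notin I_k$, then $D^{1/2}|W_{f_k}|\lesssim N_k^{-\gamma}$.*

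*(b) If $a\in I_k$ and $|u_k|>1$, then $D^{1/2}|W_{f_k}|\le M|\widehat w(u_k)|+O(N_k^{-\gamma})$.*

The second is a standard Gaussian estimate.

**Lemma 2.7.** *Let $X$ be a centered Gaussian vector in $\mathbb C^d=\mathbb R^{2d}$. Suppose $\lambda>0$ bounds the eigenvalues of its real covariance matrix, as any $\lambda\ge\mathbb E|X|^2$ does. Then for $r>0$,*

$$\mathbb P(|X|<r)\ge\big(1-e^{-r^2/(2d\lambda)}\big)^d .$$

The proof shows how much the hypothesis $N>N_0$, shared with [14], already gives. On $Z_k$ the center $\xi$ itself approximates $\omega_k$ with relative error $O(\epsilon)$, which is why (iv) needs so little. Also, the noiseless coefficients stay below the uniform threshold everywhere, which is why (iii) does not mention $Z_k$. In particular, (v) also holds outside an event whose probability is bounded as in (iii).

## 3 The SSWPT and the SSCT

### 3.1 The bounds of Yang and Ying

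The noise in [14] is either white or satisfies $\widehat e\le\epsilon^{-1}$. For $q>0$ put

$$M_a=\sup_{|u|<1}\widehat e(\xi+Au),\qquad \mu=M_a^{1/(1+q)},\qquad \Lambda=\mu/M_a=M_a^{-q/(1+q)},$$

and assume $M_a>0$. White noise of variance $\epsilon_1^{1+q}$ has $\mu=\epsilon_1$ and $\Lambda=\epsilon_1^{-q}$. With this $\mu$, the thresholds and error bounds of Theorem 2.5 are those of [14], and our $N_0$ is of no larger order than theirs.

As in the proofs of [14], each probability is the probability that an implication holds at a fixed point. A point outside $\bigcup_kZ_k$ has no associated $k$, so the $N_k$ printed in their parts (ii) and (iii) stands for $a$, as it does in their proofs.

Up to additive errors, their success probabilities are $1-e^{-c\Lambda/D}$ in (ii) and $1-e^{-c\Lambda}$ in (iii). In (iv) and (v) they are products

$$\prod_{j=0}^n\big(1-e^{-cN_k^{\kappa_j}\Lambda}\big),\tag{3}$$

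with the following exponents, derived in their Appendices A–C. In 1D all the additive errors are $O(\epsilon a^{2-(m-4)(1-s)})$.

| Transform | $D$ | $\kappa_0,\dots,\kappa_n$ in (iv) | $\kappa_0,\dots,\kappa_n$ in (v) | Our exponent $\kappa$ |
|---|---|---|---|---|
| 1D SSWPT | $a^s$ | $2-3s,\ -2-s$ | $2-2s,\ -2$ | $2-3s$ |
| 2D SSWPT | $a^{2s}$ | $2-4s,\ -4s,\ -2-2s$ | $2-2s,\ -2s,\ -2$ | $2-4s$ |
| 2D SSCT | $a^{s+t}$ | $2-s-3t,\ -3s-t,\ -2-s-t$ | $2-2t,\ -2s,\ -2$ | $2-s-3t$ |

The proofs in [14] use three conditions that their statements omit.

- **(C1)** $\epsilon$ is small relative to $K$ and $M$; we take $KM\sqrt\epsilon\le2^{m-1}$. Their Appendix A.1 assumes $\epsilon$ sufficiently small.
- **(C2)** $M_a\le1$. This is used in the step after their equations (8) and (9).
- **(C3)** $\nu\lesssim M_a$. Their Appendix A.4 bounds the variance of $W_e$ by a multiple of $M_a$.

For $m\ge3$, condition (C3) is automatic if the noise is white, if $\widehat w$ is supported in the unit ball, or if $M_a\gtrsim\epsilon$; see (9) below.

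**Corollary 3.1.** *Take any of the three transforms, with $m\ge3$, $N>N_0$, and noise that is white or satisfies $\widehat e\le\epsilon^{-1}$. Assume (C3). There is $c\simeq1$ such that the following hold at each fixed $(\xi,b)$.*

*(a) Under (C1) and (C2), membership in $R_\delta$ implies membership in $\bigcup_kZ_k$ with probability at least $1-e^{-c\Lambda/D}$.*

*(b) Under (C2), the same holds for $S_\delta$ with probability at least $1-e^{-c\Lambda}$. For real white noise in 1D, this probability is also at least*

$$1-e^{-\epsilon_1^{-q}\|w\|_2^{-2}}-\vartheta,\qquad \vartheta=\frac{2\|\widehat w\|_1}{\|w\|_2^2}\,\frac{\epsilon}{a^{m(1-s)}} .$$

*(c) On $Z_k$, implications (iv) and (v) hold with probability at least $(1-e^{-cN_k^\kappa\Lambda})^n$. This is at least the product (3), for either list of exponents.*

*Without (C3), the bounds involving $c$ hold with $\mu/(M_a+\epsilon)$ in place of $\Lambda$. Without (C2), those in (a) and (b) hold with $\Lambda$ multiplied by $\mu^{-2p}$.*

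This gives every part of Theorems 2.12, 2.13, 3.11 and 4.11 of [14] under (C1)–(C3), including the explicit constant in Theorem 2.12(iii). Their requirement $m\ge4+2/(1-t)$ is relaxed to $m\ge3$, and the bounds involving $c$ have no additive error.

### 3.2 The role of the three conditions

**Proposition 3.2.** *Let $n=1$, $2/3<s<1$, $m>6+2/(1-s)$ and $p<1/2$. Let $w\ne0$ be a smooth compactly supported window of type $(\epsilon,m)$ with $\widehat w$ real.*

*(a) Without (C1), Theorem 2.12(ii) of [14] fails.*

*(b) Without (C2), Theorem 2.12(iii) of [14] fails.*

*(c) Without (C3), each of parts (ii)–(v) of Theorem 2.13 of [14] fails, even if its constants may depend on $\epsilon$, $w$ and the noise.*

*In each example the other two conditions hold.*

Such windows exist: multiply a nonzero real even function in $C_c^\infty(\mathbb R)$ by a small constant.

## 4 Conclusion

For $N>N_0$, the pointwise robustness of the SSWPT and the SSCT follows from one identity, one upper bound on noiseless coefficients and one Gaussian inequality. The geometry enters only through (1), and the noise only through $\nu$. Under (C1)–(C3) this recovers the bounds of [14] and improves those for accuracy. We have not considered bounds that are uniform over phase space, or the relaxations of $N_0$ suggested in the remarks of [14].

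## A Proofs of the results in Section 2

### A.1 Proof of Theorem 2.5

Take $N_0=(C_0/\epsilon)^{1/\gamma}$ with $C_0\ge 4M$ a sufficiently large constant, so that $N^{-\gamma}<\epsilon/C_0$. For any window $\psi$, a change of variables gives

$$|\langle f,\psi_{\xi b}\rangle|\le D^{-1/2}\|f\|_\infty\|\psi\|_1,\qquad \mathbb E|\langle e,\psi_{\xi b}\rangle|^2=\int|\widehat\psi(u)|^2\,\widehat e(\xi+Au)\,du .\tag{4}$$

Here $\|f\|_\infty\le KM$. Part (i) is the separation assumption.

*Parts (iv) and (v).* Let $|u_k|\le1$. Then $|\omega_k-\xi|\le a^t\le a$, so $N_k/M\le|\omega_k|\le2a$. Hence $a^{t-1}\le2MN^{-\gamma}\le\epsilon/2$, which gives $|\omega_k|\ge a/2$. Thus $a\simeq|\omega_k|\simeq N_k$.

Introduce the vector valued window and coefficient

$$\widetilde w=\frac{\nabla w}{2\pi i}-u_kw,\qquad X_g=\langle g,\widetilde w_{\xi b}\rangle .$$

Since $\xi=\omega_k-Au_k$, differentiation gives $\nabla_bw_{\xi b}=-2\pi i\,(\omega_kw_{\xi b}+A\widetilde w_{\xi b})$. Therefore

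$$W_g\,(v_g-\omega_k)=AX_g.\tag{5}$$

The Fourier transform of $\widetilde w$ is $(u-u_k)\widehat w(u)$, and $|u-u_k|\le1+|u|$. So (4) gives $|X_f|\lesssim D^{-1/2}$ and $\mathbb E|X_e|^2\le\nu$. By Lemma 2.7, the event

$$|X_e|\le a^{1-t}D^{-1/2}\sqrt\mu$$

has probability at least (2). On this event, (5) and $\|A\|\le a^t$ give

$$|W_g|\,\frac{|v_g-\omega_k|}{|\omega_k|}\lesssim a^{t-1}\big(|X_f|+|X_e|\big)\lesssim D^{-1/2}(\epsilon+\sqrt\mu)\le D^{-1/2}\,\delta\,(\sqrt\epsilon+\mu^p).$$

Dividing by $|W_g|\ge D^{-1/2}\delta$ proves (iv). Dividing by $|W_g|\ge\delta$ proves (v).

*Part (ii).* Here $|u_k|>1$ for every $k$, so Lemma 2.6 gives

$$D^{1/2}|W_f|\le KM2^{-m}\epsilon+O(N^{-\gamma})\le\tfrac12\sqrt\epsilon+\tfrac12\epsilon\le\sqrt\epsilon .$$

Membership in $R_\delta$ therefore forces $|W_e|\ge D^{-1/2}\mu^{1/2-p}$. Since $\mathbb E|W_e|^2\le\nu$ by (4), Lemma 2.7 with $d=1$ gives the bound.

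*Part (iii).* If $a\notin I_k$, then $|W_{f_k}|\lesssim N^{-\gamma}$ by Lemma 2.6(a). If $a\in I_k$, then $|W_{f_k}|\lesssim D^{-1/2}\lesssim N^{-s/2}$ by (4). Since $\gamma\le s$, we get $|W_f|\lesssim N^{-\gamma/2}$, and so $|W_f|\le\sqrt\epsilon$. Membership in $S_\delta$ therefore forces $|W_e|\ge\mu^{1/2-p}$, and Lemma 2.7 applies again. ∎

### A.2 Proof of Lemma 2.6

We drop the index $k$. Since $2|z|e^{-z^2}\le1$ for real $z$,

$$|h|\le M,\qquad \nabla h=r+\beta\nabla\phi\quad\text{with } |r|\le M,\ \ |\beta|\le MN^\eta .\tag{6}$$

Both integrations by parts below involve a $W^{1,1}$ function, so there are no boundary terms.

*(a)* Put $\Phi(x)=N\phi(x)-\xi\cdot x$ and $\chi(x)=D\,\overline w(A^T(x-b))$. Then

$$D^{1/2}|W_f|=\Big|\int h\chi\, e^{2\pi i\Phi}dx\Big|,\qquad \|\chi\|_1\lesssim1,\qquad\|\nabla\chi\|_1\lesssim a^t .$$

Because $a\notin I$, we have $|\nabla\Phi|\gtrsim a+N$ everywhere, while $\|\nabla^2\Phi\|\le MN$. The field $V=\nabla\Phi/|\nabla\Phi|^2$ thus satisfies $|V|+|\operatorname{div}V|\lesssim(a+N)^{-1}$. Write $2\pi i\,e^{2\pi i\Phi}=V\cdot\nabla e^{2\pi i\Phi}$ and integrate by parts. By (6),

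$$D^{1/2}|W_f|\le\|\operatorname{div}(h\chi V)\|_1\lesssim\frac{1+N^\eta+a^t}{a+N}\lesssim N^{t-1}\le N^{-\gamma}.$$

*(b)* Now $a\simeq N$. Put $x=b+A^{-T}y$ and $F(y)=f(x)e^{-2\pi i\omega\cdot(x-b)}$. Then

$$D^{1/2}W_f=\int F\,\overline w\,e^{2\pi iu\cdot y}dy=F(0)\overline{\widehat w(u)}+\int\big(F-F(0)\big)\overline w\,e^{2\pi iu\cdot y}dy,\tag{7}$$

and $|F(0)|\le M$. By (1),

$$\big|A^{-1}(\nabla\phi(x)-\nabla\phi(b))\big|\le Ma^{-2s}|y|,\qquad |A^{-1}\nabla\phi(b)|=\frac{|u+A^{-1}\xi|}{N}\le\frac{|u|+a^{1-t}}{N}.$$

Combining these with (6), $\eta<1$ and $|u|>1$, we obtain

$$\begin{aligned}|\nabla F(y)|&\le|A^{-1}\nabla h(x)|+2\pi MN\big|A^{-1}(\nabla\phi(x)-\nabla\phi(b))\big|\\ &\lesssim N^{-s}+N^{\eta-1}|u|+N^{\eta-t}+N^{1-2s}|y|\ \lesssim\ N^{-\gamma}|u|(1+|y|).\end{aligned}\tag{8}$$

Consequently $|F(y)-F(0)|\lesssim N^{-\gamma}|u|(1+|y|)^2$. One integration by parts in the direction of $u$ bounds the last integral in (7) by

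$$\frac1{2\pi|u|}\big\|\nabla\big((F-F(0))\overline w\big)\big\|_1\lesssim N^{-\gamma}\|w\|_* .$$

The factor $|u|$ from (8) has cancelled, so the bound is uniform in the orientation of the packet. ∎

### A.3 Proof of Lemma 2.7

After diagonalizing the real covariance matrix, $|X|^2$ has the law of $\sum_{j=1}^{2d}\lambda_jG_j^2$, where $0\le\lambda_j\le\lambda$ and the $G_j$ are independent standard normals. This sum is at most $\lambda\sum_{j=1}^d(G_{2j-1}^2+G_{2j}^2)$. The $d$ brackets are independent exponential variables of mean $2$. They are all below $r^2/(d\lambda)$ with probability $(1-e^{-r^2/(2d\lambda)})^d$. ∎

## B Proofs of the results in Section 3

### B.1 Proof of Corollary 3.1

Split the integral defining $\nu$ at $|u|=1$. For $m\ge3$ and $n\le2$,

$$\nu\le4\|w\|_2^2M_a+\epsilon^2\sup\widehat e\int_{|u|>1}(1+|u|)^{-4}du\lesssim M_a+\epsilon^2\sup\widehat e .\tag{9}$$

The second term is absent if $\widehat w$ is supported in the unit ball. In all the cases considered, $\nu\lesssim M_a+\epsilon$.

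Under (C3) we have $\mu/\nu\gtrsim\Lambda$, and without it $\mu/\nu\gtrsim\mu/(M_a+\epsilon)$. Under (C2) we have $\mu^{-2p}\ge1$. On $Z_k$ we have $a^{2-2t}/D\simeq N_k^\kappa$. Substituting these into Theorem 2.5 gives all the bounds involving $c$.

To compare with (3), discard the factor $j=0$. In every list of the table, the mean of $\kappa_1,\dots,\kappa_n$ is at most $\kappa$. The function $r\mapsto\log(1-\exp(-e^r))$ is increasing and concave, because its derivative is $z/(e^z-1)$ at $z=e^r$. Jensen's inequality now gives the last claim of (c).

For the explicit constant in (b), let $\rho=a^{1-s}\ge1$. For real white noise, $\mathbb E|W_e|^2=M_a\|w\|_2^2$ and

$$|\mathbb EW_e^2|\le M_a\int|\widehat w(z-\rho)\,\widehat w(-z-\rho)|\,dz\le2M_a\epsilon\rho^{-m}\|\widehat w\|_1,\tag{10}$$

because one of the two arguments has modulus $|z|+\rho$. The larger eigenvalue of the real covariance matrix of $W_e$ is

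$$\tfrac12\big(\mathbb E|W_e|^2+|\mathbb EW_e^2|\big)\le\tfrac12M_a\|w\|_2^2(1+\vartheta).$$

Using this as $\lambda$ in the proof of (iii) bounds the failure probability by $e^{-x/(1+\vartheta)}$, where $x=\epsilon_1^{-q}\|w\|_2^{-2}$. The derivative of this expression in $\vartheta$ is at most $1$, so it is at most $e^{-x}+\vartheta$. ∎

### B.2 Proof of Proposition 3.2

The function $\widehat w$ is analytic, hence nonzero almost everywhere. We take $\xi=a$, $K=1$ and real noise.

*(a)* Choose $u_0>1$ and $M\ge1$ with $M|\widehat w(u_0)|>\sqrt\epsilon$. Let $f=Me^{2\pi iNx}$, where $N=a+u_0a^s$ and $a$ is large. Then $(a,b)\notin Z_1$ and $a^{s/2}|W_f|=M|\widehat w(u_0)|$. For white noise with $\epsilon_1\to0$, the probability that $(a,b)\in R_\delta$ tends to $1$. The printed bound on it tends to $O(\epsilon a^{-m(1-s)})$.

*(b)* Take white noise with $\epsilon_1$ so large that $\delta^2<\epsilon_1$, and let $f=e^{2\pi iNx}$ with $N=2a$. Then $(a,b)\notin Z_1$. As $a\to\infty$, we have $W_f\to0$ by (4) and $\mathbb EW_e^2\to0$ by (10). Hence

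$$\mathbb P\big((a,b)\in S_\delta\big)\to\exp\big(-\delta^2\epsilon_1^{-1-q}\|w\|_2^{-2}\big)>\exp\big(-\epsilon_1^{-q}\|w\|_2^{-2}\big).$$

The right-hand side is the limit of the printed bound.

*(c)* Let $a_j=10^j$. Set $\widehat e(\zeta)=1$ if $|\zeta|\in a_j+a_j^s[2,3]$ for some $j\ge1$, and $\widehat e(\zeta)=e^{-|\zeta|}$ otherwise. Take $a=a_j\to\infty$. Then $M_a\le e^{-a/2}$ for large $j$, and $\delta\to\sqrt\epsilon$. By the choice of $m$, every printed failure probability is $o(a^{2s-2})$.

Let $f=e^{2\pi iNx}$ with $N\in\{a,2a\}$, and define $X_g$ with the window $w'/(2\pi i)$. By (4), $W_f$ and $X_f$ tend to $0$. The pseudo-covariances of $(W_e,X_e)$ tend to $0$, as in (10). Since $\widehat e(a+a^su)\to\mathbf 1_{[2,3]}(u)$ boundedly, the complex covariance matrix tends to

$$\int_2^3\begin{pmatrix}1&u\\u&u^2\end{pmatrix}|\widehat w(u)|^2du,$$

which is positive definite. So for large $j$, the density of $(W_g,X_g)$ has a fixed positive lower bound on $\{|z_1|,|z_2|\le3\}$.

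In particular, the event $|W_g|,|X_g|\in[2,3]$ has probability bounded below, and on it $(a,b)\in S_\delta\subset R_\delta$. For $N=2a$ we have $(a,b)\notin Z_1$, which contradicts (ii) and (iii).

For $N=a$ we have $u_1=0$, and by (5) the relative error equals $a^{s-1}|X_g/W_g|$. On the same event it is comparable to $a^{s-1}$. Since $s>2/3$, this is much larger than $a^{-s/2}$, which contradicts (v).

Finally, keep $N=a$ and fix any $L>1$. Consider the event that $|X_g|\in[2,3]$ and $L|W_g|\in a^{s-1}[1,2]$. Its probability is at least $c_La^{2s-2}$ for some $c_L>0$. For large $j$, on this event $(a,b)\in R_\delta$ and the relative error is at least $L$. This contradicts (iv). ∎
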